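# The Statistical Price of Monte Carlo Dropout: Sharp Capacity Bounds for Prognosis-then-Maintenance Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) dropout turns a scalar predictor into a distributional one without adding a parameter. We ask whether it also leaves unchanged the amount of data needed to learn a decision policy, and show that it does not. For a single linear neuron with $d$ inputs, acting on the dropout distribution raises the Natarajan dimension from order $d$ to $(1+o(1))d^2$. This holds for every dropout rate and every nondegenerate finite decision model, apart from one symmetric case. For fully connected ReLU networks with $q$ parameters and $d_b$ masked units, the dimension is $\Theta(qd_b)$ whenever the widths exceed a constant multiple of the depth. With $S$ forward passes and $n$ samples, the worst-case generalization gap has order $\sqrt{q\min\{d_b,\log S\}/n}$, under mild conditions on $S$. The same order governs the minimax excess cost, up to a term exponentially small in $S$. For the maintenance policy of Xie, Abdin and Fang, our results replace a bound exponential in $d_b$ by a polynomial one and show that a factor $d_b$ must remain.

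## 1. Introduction

### 1.1 Background

Predictive maintenance schedules interventions from forecasts of an asset's Remaining Useful Life (RUL). Early and late interventions have different costs, so a planner benefits from knowing the whole Remaining Life Distribution (RLD). Failure data are scarce, which makes it attractive to obtain this distribution from a small model.

MC dropout (Gal and Ghahramani, 2016) appears to offer this. A scalar network is evaluated under many random masks, and the histogram of its outputs serves as the RLD. Xie, Abdin and Fang (2025) pass this histogram to an ordering-replacement model and train for maintenance cost. Their guarantees depend on the Natarajan dimension of the resulting policy class. They prove that it is finite by enumerating the masks, which gives a bound exceeding $4^{d_b}$ for $d_b$ masked units. Counting parameters would suggest that $d_b$ should hardly matter.

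This leaves a natural question: *how much capacity does a policy gain by acting on the dropout distribution instead of a single prediction?* We show that each parameter can carry a number of bits proportional to the number of masked units. For a linear model, the proportion is asymptotically one.

### 1.2 Related work

Three lines of work bear on this question.

#### 1.2.1 Generalization in decision-focused learning

Elmachtoub and Grigas (2022) train predictors on downstream cost. El Balghiti et al. (2019) analyze this approach through the Natarajan dimension for deterministic predictions. Xie et al. (2025, Proposition 3) give the closest result to ours, namely finiteness for dropout-induced distributions. They give no lower bound.

#### 1.2.2 Capacity of dropout networks

Gao and Zhou (2016) and Arora et al. (2021) explain dropout as a regularizer through Rademacher bounds. Basu et al. (2016) state a VC bound that decreases with the dropout rate, and Yao (2026) bounds the VC dimension of individual masked realizations. These results do not cover a discontinuous decision applied to the law of all realizations.

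#### 1.2.3 Aggregation and bit extraction

Aggregating a classifier over $K$ perturbations multiplies its VC dimension by at most $O(\log K)$ (Attias et al., 2022; see also Raman et al., 2023). This does not show that any increase occurs under dropout, whose perturbations and probabilities are prescribed.

Our lower bounds store labels in the digits of weights, as in Bartlett et al. (1998, 2019), who extract the digits using depth. Doron-Arad et al. (2026) and Magen et al. (2026) study a threshold neuron whose outputs are fed back autoregressively. Our extraction needs neither depth nor feedback. Our upper bound adapts the cell counting of Warren (1968) and Karpinski and Macintyre (1997).

### 1.3 Contributions

1. We determine the Natarajan dimension of the linear dropout policy, including its leading constant (Theorems 1 and 2).
2. We prove matching bounds of order $qd_b$ for fully connected ReLU networks, with constants independent of depth (Theorems 1 and 3).
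3. We determine how the generalization gap grows with the number of forward passes, and prove a corresponding lower bound for all learning rules (Theorem 4).
4. We apply the results to the ordering-replacement cost and LSTM model of Xie et al. (Proposition 1).

## 2. Problem Setting

### 2.1 Decisions and switching levels

The RUL takes values $\xi^h=h-1$ for $h=1,\dots,H$, where $H\ge2$. A prediction is assigned to $\xi^h$ if it lies in $I_h=[h-1,h)$, except that $I_H=[H-1,\infty)$. The decision set $\mathcal Z$ is finite, and the cost $c(z;\xi)$ takes values in an interval of length $C$. For a distribution $P$ of the RUL, $g(P)$ minimizes $\mathbb E_P\,c(z;\xi)$, with ties broken by a fixed order.

**Assumption 1.** For some $h<H$, no decision is optimal for both $\xi^h$ and $\xi^{h+1}$.

For this $h$, consider the concave piecewise linear function
$$\varphi(u)=\min_{z}\{(1-u)c(z;\xi^h)+u\,c(z;\xi^{h+1})\},\qquad u\in[0,1].$$
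It is not affine, since otherwise a decision optimal at $1/2$ would be optimal at both ends. Fix a kink $\theta\in(0,1)$, called the *switching level*, and let $\kappa>0$ be the drop in slope there.

Choose $\eta>0$ such that $[\theta-2\eta,\theta+2\eta]\subset(0,1)$ contains no other kink. On these two-point distributions, $g$ equals some $z^0$ for $u\in[\theta-2\eta,\theta)$ and some $z^1\ne z^0$ for $u\in(\theta,\theta+2\eta]$.

### 2.2 Dropout model

Consider a fully connected network with $d_0$ inputs, $L\ge0$ ReLU layers of widths $d_1,\dots,d_L$, and an affine scalar output $f(x;\omega,\mathbf b)$. The vector $\omega\in\mathbb R^q$ collects all weights and biases.

The mask $\mathbf b$ multiplies each of the $d_b=\sum_{\ell=0}^L d_\ell$ input and hidden units by an independent Bernoulli($p$) variable, where $p=1-r$ and $r\in(0,1)$. The usual factor $1/p$ is absorbed into the weights. For $L=0$, writing $d=d_0$,
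$$f(x;\omega,\mathbf b)=w_0+\sum_{i=1}^d b_iw_ix_i .$$

The RUL prediction is $\phi(f)$, where $\phi:\mathbb R\to(0,\infty)$ is a fixed increasing bijection, such as a scaled softplus. We write
$$a=\min\{p,r\},\qquad \rho=1-a,\qquad F(x;\omega)=\mathbb P_{\mathbf b}(f(x;\omega,\mathbf b)\ge0).$$

The input domain contains a neighborhood of the origin. Any finite set of inputs can be shrunk into it by rescaling the first-layer weights, so our constructions use unrestricted inputs.

### 2.3 Prognosis-then-maintenance policies

The $S$-pass policy applies $g$ to the histogram of $S$ predictions made under independent masks. These policies form a class $\Pi_S$ of functions of $(x,\mathbf b_1,\dots,\mathbf b_S)$. For $S=\infty$, the policy applies $g$ to the exact dropout distribution. This gives the class $\Pi=\Pi_\infty$ of functions of $x$ considered by Xie et al.

A class *Natarajan-shatters* $N$ points if there are decisions $z_i^0\neq z_i^1$ such that, for every $\sigma\in\{0,1\}^N$, some policy selects $z_i^{\sigma_i}$ at point $i$ for all $i$. The largest such $N$ is the Natarajan dimension, written $d_\Pi$ for $\Pi$.

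**Definition 1.** For $\gamma>0$, inputs $x_1,\dots,x_N$ are *$\gamma$-shattered* if, for every $\sigma\in\{0,1\}^N$, some $\omega$ satisfies
$$\gamma\le(2\sigma_i-1)\big(F(x_i;\omega)-\theta\big)\le\eta\qquad\text{for all } i.$$

**Observation 1.** A $\gamma$-shattered set is Natarajan-shattered by $\Pi$. To see this, replace $f$ by $\phi^{-1}(h)+\lambda f$ with $\lambda>0$ small. Every prediction at $x_i$ then lies in $I_h\cup I_{h+1}$, and the mass of $I_{h+1}$ is the original $F(x_i;\omega)$. The decision is therefore $z^{\sigma_i}$.

## 3. Capacity Analysis

### 3.1 A motivating example

**Example 1.** Take $L=0$ and $r=1/2$, with
$$w=(1,\dots,1,u,u),\qquad w_0=-2^{k-2}-\tfrac14,\qquad x^{(j)}=(1,2,\dots,2^{k-1},2^j,-2^j),$$
where $u\in(0,1)$ is not dyadic and $0\le j\le k-2$. The first $k$ masked terms sum to a uniform variable on $\{0,\dots,2^k-1\}$. Conditioning on the last two masks gives
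$$F(x^{(j)};\omega)=\tfrac34-2^{-k}+2^{-k-2}\,\mathbf 1\!\left[(2^ju\bmod 1)\in(\tfrac14,\tfrac34)\right].$$
The indicator records whether binary digits $j+1$ and $j+2$ of $u$ differ. At a suitable threshold, the single number $u$ therefore labels $k-1$ inputs arbitrarily.

The signal in this example is exponentially small, and we chose the threshold to fit it. In a decision problem, the costs dictate $\theta$. The main work below is to place the signal at that prescribed level, at any dropout rate, while using almost every weight for storage.

### 3.2 Upper bound

Put $k_S=\min\{d_b,\log_2S\}$.

**Theorem 1.** *Let*
$$A=k_S+\log_2(2eH)+\mathbf 1[L\ge1]\,(L+1)\log_2\!\big(50(L+1)q\big).$$

*(a) The Natarajan dimension of $\Pi_S$ and the pseudo-dimension of its cost class are at most $q\,(A+\log_2(2A))$.*

*(b) For an arbitrary architecture, both are at most $2d_{\rm VC}\,(k_S+\log_2(eH))$. Here $d_{\rm VC}\ge1$ bounds the VC dimension of the single-pass tests $(x,\mathbf b,t)\mapsto\mathbf 1[f(x;\omega,\mathbf b)\ge t]$.*

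**Proof of Theorem 1.** See Appendix A.1. ∎

In part (a), the contributions of depth and dropout add. Applying part (b) to a ReLU network would multiply them.

### 3.3 Matching lower bounds

**Theorem 2.** *Suppose Assumption 1 holds, $L=0$, and $(r,\theta)\ne(\frac12,\frac12)$. For every $\epsilon\in(0,1)$, there is $C_1=C_1(r,\theta,\eta,\epsilon)$ with the following property. For every integer $k$ with $C_1\le k\le (d-C_1)/(1+\epsilon)$, some set of at least $k(d-C_1)/(1+\epsilon)$ inputs is $e^{-C_1k}$-shattered. Consequently, for a fixed dropout rate and decision model,*
$$d_\Pi=(1+o(1))\,d^2\qquad\text{as } d\to\infty .$$

**Proof of Theorem 2.** Appendix A.2 gives the details. The weights are divided into blocks of constant size. An input selects one block and uses nearly all other coordinates to generate a random integer. The output distribution reveals one digit of one weight in the block. A small fraction of each block corrects the total probability, so that this digit decides the comparison with $\theta$. ∎

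**Remark 1.** The exception is necessary for shattering with a margin. If $L=0$ and $r=1/2$, then $f$ is symmetric about its mean. Thus $F>1/2$ forces $\mathbb Ef\ge0$, and $F<1/2$ forces $\mathbb Ef<0$. At level $1/2$, at most $d+1$ inputs can be $\gamma$-shattered.

With a hidden layer, no exception is needed.

**Theorem 3.** *Suppose Assumption 1 holds. There are $c_2,C_2>0$, depending only on $r,\theta,\eta$, with the following property. If $L\ge1$ and $\min_\ell d_\ell\ge C_2(L+1)$, then for every integer $1\le k\le c_2d_b$, some set of at least $qk/1024$ inputs is $e^{-C_2(k+L)}$-shattered. Consequently, for a fixed dropout rate and decision model,*
$$d_\Pi=\Theta(q\,d_b)$$
*uniformly over these architectures.*

**Proof of Theorem 3.** See Appendix A.3. ∎

At fixed depth $L\ge1$ and common width $d$, the dimension thus rises from $O(d^2\log d)$ for one pass to $\Theta(d^3)$. This is the order of the parameter count times the number of units. Bartlett et al. (2019) show that deterministic ReLU networks cannot exceed that order at any depth.

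### 3.4 From capacity to sample size

Let $R(\pi)$ be the expected cost of a possibly randomized policy under a law $\mathbb P$ of $(X,\xi)$. Write $R_S(\omega)$ for the risk of the $S$-pass policy with fresh masks. Let $\hat R_S(\omega)$ be its average cost on $n$ i.i.d. samples. Each sample has its own $S$ masks, which are held fixed as $\omega$ varies.

**Theorem 4.** *Fix $L$, $r$, and a decision model satisfying Assumption 1. If $L=0$, suppose $(r,\theta)\ne(\frac12,\frac12)$. If $L\ge1$, suppose $S\ge\sqrt q$. Put*
$$\varepsilon_n=\min\left\{1,\sqrt{\frac{q\min\{d_b,\log_2S\}}{n}}\right\}.$$
*There are $c_3,C_3>0$ such that, whenever $S\le\infty$ and all widths are at least $C_3$, the following hold for every $n\ge1$:*
$$c_3\varepsilon_n\le\sup_{\mathbb P}\ \mathbb E\sup_\omega|R_S(\omega)-\hat R_S(\omega)|\le C_3\varepsilon_n, \tag{1}$$
$$c_3\varepsilon_n-2Ce^{-2\eta^2S}\le\inf_{\hat\pi}\sup_{\mathbb P}\Big[\mathbb E R(\hat\pi)-\inf_\omega R_S(\omega)\Big]\le C_3\varepsilon_n. \tag{2}$$
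*The infimum in (2) ranges over all learning rules, including those that return policies outside $\Pi_S$.*

**Proof of Theorem 4.** See Appendix A.4. ∎

The number of passes is therefore a capacity parameter. For a linear model, a small uniform gap $\varepsilon$ requires $\Theta(d\min\{d,\log S\}/\varepsilon^2)$ samples. Competing with the best exact dropout policy requires $\Theta(d^2/\varepsilon^2)$ samples, even for the best training algorithm.

## 4. Case Study: Joint Ordering and Replacement

Xie et al. choose integer ordering, decommissioning and replacement times $z=(z_o,z_d,z_r)$, with $z_r\ge2$ and $0\le z_d\le z_r$. The values $z_d=0$ and $z_d=1$ are always available. For a random lead time $\tau$, let $T_r=\max\{z_r,z_o+\tau\}$. Their cost is
$$c(z;\xi)=\mathbb E\Big[c_h(T_r-z_o-\tau)+c_p\big([\xi-z_d]^++[T_r-\max\{\xi,z_d\}]^+\big)+c_f[T_r-\xi]^+\mathbf 1[\xi<z_d]\Big].$$
Their predictor is an LSTM that reads $n_s$ normalized sensors over $W$ steps. Its final hidden state feeds a dropout head of the form in Section 2.2, with $L=1$.

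**Proposition 1.** *If $c_f>c_p>0$, this cost satisfies Assumption 1. Suppose also that the LSTM starts from the zero state, that its hidden size satisfies $d_0\le Wn_s$, and that $d_0,d_1$ are sufficiently large. Then the full policy class satisfies*
$$c_4\,d_0d_1(d_0+d_1)\le d_\Pi\le2T_1^2q\big(q+19\log_2(9q)\big)\big(d_b+\log_2(eH)\big).$$
*Here $c_4>0$ depends only on $r,\theta,\eta$, the count $q$ includes the LSTM parameters, and $T_1$ counts the arithmetic operations, exponentials and comparisons in one thresholded forward pass.*

**Proof of Proposition 1.** See Appendix A.5. ∎

Their experiments use $d_b=H=150$, so the last factor is below $159$. It takes the place of a factor $2^{300}$ from mask enumeration.

Their gradient steps use a local average of the cost of a single prediction, which is our $S=1$ loss, while deployment uses $S=1000$. Theorems 1–4 show that, as the network and $S$ grow, the trained and deployed policy classes have capacities of different orders, although they share all parameters.

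## 5. Concluding Remarks

Acting on the exact dropout distribution gives each parameter a capacity proportional to the number of masked units. With $S$ passes, order $\min\{d_b,\log S\}$ bits per parameter remain accessible. The effect already appears in a single linear neuron.

These are worst-case results. The constructions use high-precision weights, and their constants do not give useful numerical bounds at widths 50 and 100. They are therefore compatible with norm-based accounts of dropout as a regularizer. We have not determined the leading constant for $L\ge1$, or whether the exponentially small term in (2) can be removed.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

Suppose $N$ points are Natarajan-shattered, or pseudo-shattered by the cost class. In either case, the policies produce at least $2^N$ decision vectors on them. Each point involves at most $2^{k_S}$ distinct masks. The decisions are thus determined by at most $M=N2^{k_S}H$ comparisons $f_i(\omega)\ge t_i$, where each $f_i$ is the output at a fixed input and mask.

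We use the following fact, which holds because $\log_2y\le y/2$ for $y\ge4$:
$$A\ge2,\quad y\le A+\log_2y\quad\Longrightarrow\quad y\le2A\ \text{ and }\ y\le A+\log_2(2A). \tag{3}$$

For (b), we may assume $N>d_{\rm VC}$. Sauer's lemma gives $2^N\le(eM/d_{\rm VC})^{d_{\rm VC}}$, and (3) applies with $y=N/d_{\rm VC}$.

For (a), we may assume $N>q$.

*Step 1: reduction to $q$ equations.* Choose one parameter vector for each realized comparison pattern. Lower the $t_i$ slightly, so that these vectors realize the same patterns with strict inequalities. We can do this so that no $q+1$ of the sets $Z_i=\{f_i=t_i\}$ meet, because a locally Lipschitz image of $\mathbb R^q$ in $\mathbb R^{q+1}$ has measure zero. Let $B$ bound the number of connected components of $Z_I=\bigcap_{i\in I}Z_i$ for $|I|\le q$, with $Z_\emptyset=\mathbb R^q$.

For a realized strict sign pattern $\sigma$, let $K_\sigma=\{\omega:\sigma_i(f_i(\omega)-t_i)\ge0\ \forall i\}$. Choose a point of $K_\sigma$ whose set $I$ of equalities is maximal, and let $\mathcal C$ be its component in $Z_I$. By maximality, all inequalities outside $I$ are strict on $\mathcal C\cap K_\sigma$. This set is therefore both open and closed in $\mathcal C$, so it equals $\mathcal C$.

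Hence $(I,\mathcal C,\sigma|_I)$ determines $\sigma$, and
$$2^N\le B\sum_{j\le q}2^j\binom Mj\le B\,(2eM/q)^q. \tag{4}$$

*Step 2: the bound on $B$.* If $L=0$, each $Z_I$ is affine or empty, so we may take $B=1$.

For $L\ge1$, we use Matoušek (2002, Theorem 6.2.1). It states that the realizable sign conditions of $m\ge q\ge2$ polynomials of degree at most $D$ in $q$ variables, with zero signs allowed, have at most $(50Dm/q)^q$ connected components in total. Put $\Gamma=(50(L+1)q)^q$.

Fix the at most $q$ input-mask pairs in $I$. Given the signs in earlier layers, the preactivations in the next layer are at most $q^2$ polynomials of degree at most $L+1$. There are thus at most $\Gamma^L$ sign patterns of hidden preactivations. For each pattern, the corresponding part of $Z_I$ is defined by one sign condition on at most $q^2$ such polynomials, counting hidden units and outputs together. Therefore $B\le\Gamma^{L+1}$.

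Taking logarithms in (4) gives $N/q\le A+\log_2(N/q)$. Now apply (3). ∎

### A.2 Proof of Theorem 2

For a mask bit $b$, define its *rare bit* to be $b$ if $p\le1/2$, and $1-b$ otherwise. A rare bit is affine in $b$ and equals one with probability $a$.

The first lemma moves the switching level into any desired interval.

**Lemma 1.** *Suppose $(r,\theta)\ne(\frac12,\frac12)$, and let $I\subset(0,1)$ be a nonempty open interval. There are an integer-valued affine function $G$ of finitely many mask bits and a number $\theta'\in I$ such that*
$$\mathbb P(G=0)>0,\qquad\theta=\mathbb P(G>0)+\theta'\,\mathbb P(G=0).$$

**Proof.** First let $\theta\ne1/2$. Put $G_m=\sum_{i\le m}(b_i-b_i')$, and let $U$ be independent and uniform on $(-\frac12,\frac12)$. The summands are symmetric, with span one and variance $2pr$. The lattice Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 2) therefore gives
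$$\sup_x\Big|\mathbb P(G_m+U\le x)-\mathcal N\big(x/\sqrt{2prm}\big)\Big|=o(m^{-1/2}),$$
where $\mathcal N$ is the standard normal distribution function.

The solution of $\mathbb P(G_m+U>x_m)=\theta$ thus satisfies
$$x_m=\mathcal N^{-1}(1-\theta)\sqrt{2prm}+o(1).$$
Since $|x_m|\to\infty$ and $x_{m+1}-x_m\to0$, this sequence is dense modulo one. For an integer $j_m$ nearest to $x_m$, we have $|j_m|\le m$ and
$$\theta=\mathbb P(G_m>j_m)+(j_m+\tfrac12-x_m)\,\mathbb P(G_m=j_m).$$
Choose $m$ so that the coefficient in parentheses lies in $I$, and take $G=G_m-j_m$.

If $\theta=1/2$, then $a<1/2$. Apply the first case at level $(\frac12-a)/\rho\in(0,\frac12)$ to obtain $G'$. Take $G=G'+K\beta$, where $\beta$ is a fresh rare bit and $K>\max|G'|$ is an integer. ∎

The second lemma corrects probabilities with exponential precision. Put $k'=\lceil\epsilon k\rceil$. Let $\beta_0$ be the sum of $\nu$ independent rare bits, and let $\beta_1,\dots,\beta_{k+k'}$ be the rare bits of further masks $b_1,\dots,b_{k+k'}$. Define
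$$Y=\sum_{i=0}^{k+k'}2^{k+k'-i}\beta_i,\qquad\Phi(u)=\mathbb P(Y>u),\qquad\gamma_0=a^{\nu+k}\rho^{k'}.$$
The integer $Y$ orders the tuples $(\beta_0,\beta_1,\dots)$ lexicographically.

**Lemma 2.** *There is $T=T(r,\epsilon)$ such that the following holds for each fixed $\nu\ge1$ and all sufficiently large $k$. For every $y\in[0,1)$, there are integers $v_1,\dots,v_T\in[0,\max Y]$ with*
$$0\le y-\sum_{t=1}^T\Phi(v_t)<\gamma_0.$$

**Proof.** Proceed greedily. Given the current residual $y$, subtract $\Phi(v)$ for the least integer $v$ with $\Phi(v)\le y$. The new residual is nonnegative and less than $\mathbb P(Y=v)$. After the first step it is less than $\rho^{k+k'}\le a^\nu$, provided $k$ is large.

Suppose the residual is less than $a^{\nu+j}$, where $0\le j\le k$. The event $\{\beta_0=\nu,\ \beta_1=\dots=\beta_j=1\}$ is an upper tail of $Y$ with probability $a^{\nu+j}$. The next $v$ lies in this tail. The next residual is therefore less than
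$$a^{\nu+j}\rho^{k+k'-j}\le a^{\nu+j}\rho^{k'}.$$

Each step thus allows us to increase $j$ by $\lfloor k'\log\rho/\log a\rfloor$, until $j=k$. For large $k$, this takes at most $T_0=\lceil2\log a/(\epsilon\log\rho)\rceil$ steps. One further step leaves less than $\gamma_0$. Take $T=T_0+2$. ∎

We now construct the shattered set.

*Step 1: constants.* Take $T$ from Lemma 2 and put $J=\lceil T/\epsilon\rceil$. Choose $\nu\ge3$ with $(\nu+1)2^{1-\nu}\le1/(4J)$. Define
$$A_0=\mathbb P(\mathrm{Bin}(J+T,p)\ge2),\qquad\mu=pr^{J+T-1}.$$
Apply Lemma 1 with $I=(A_0+\mu/2,\,A_0+\mu)$, and write $\theta'=A_0+\mu y^\star$ with $y^\star\in(\frac12,1)$. Let $\nu'$ be the number of bits used by $G$. None of these choices depends on $k$ or $d$.

Reserve $\nu'$ coordinates for $G$, and form $\lfloor(d-\nu')/(J+T)\rfloor$ disjoint blocks of size $J+T$ from the rest. Each block will store $Jk$ labels $\sigma_{ij}$, with $i\le J$ and $j\le k$.

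*Step 2: encoding one block.* For $i\le J$, let $u_i$ be the value of $Y$ when
$$\beta_0=\nu-1,\qquad b_j=\sigma_{ij}\ \ (1\le j\le k),\qquad\beta_j=0\ \ (j>k).$$
Then
$$3\gamma_0\le\nu a^{\nu-1}\rho\,a^k\rho^{k'}\le\mathbb P(Y=u_i)\le\rho^k,\qquad\Phi(u_i)\le\mathbb P(\beta_0\ge\nu-1)\le\frac1{4J}. \tag{5}$$

Since $\gamma_0\le1/8$, the number $y^\star-\gamma_0-\sum_{i\le J}\Phi(u_i)$ lies in $[0,1)$. Lemma 2 supplies $u_{J+1},\dots,u_{J+T}$ such that
$$\Sigma:=\sum_{t=1}^{J+T}\Phi(u_t)\in(y^\star-2\gamma_0,\ y^\star-\gamma_0]. \tag{6}$$

*Step 3: reading one label.* Let $b_t'$ be the masks of the block. Generate $Y$ on $\nu+k+k'$ unreserved coordinates outside the block. These exist when $C_1$ is large. For $i\le J$ and $j\le k$, put
$$\Psi_{ij}=Y+\tfrac12b_j-M+\sum_{t=1}^{J+T}b_t'\Big(M-u_t-\tfrac34+\tfrac12\mathbf 1[t=i]\Big).$$
For large $M$ there are three cases.

- If no $b_t'$ equals one, then $\Psi_{ij}\le-1$.
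- If at least two equal one, then $\Psi_{ij}\ge1$.
- If only $b_t'$ equals one, then $\Psi_{ij}-(Y-u_t)\in\{-\frac34,-\frac14,\frac14\}$. The last value occurs exactly when $t=i$ and $b_j=1$.

Thus $|\Psi_{ij}|\ge1/4$ always. Since $Y=u_i$ forces $b_j=\sigma_{ij}$,
$$\mathbb P(\Psi_{ij}>0)=A_0+\mu\big(\Sigma+\sigma_{ij}\,\mathbb P(Y=u_i)\big). \tag{7}$$

*Step 4: one neuron for all blocks.* In every block, give coordinate $t$ the weight $1-u_t/M$, using that block's own $u_t$. Give all other coordinates weight one. The input indexed by a block and a pair $(i,j)$ has the following entries:

- $M-\frac34+\frac12\mathbf 1[t=i]$ on coordinate $t$ of that block;
- the mask coefficients of $Y+\frac12b_j$ on the coordinates generating $Y$;
- the mask coefficients of $\Lambda G$ on the reserved coordinates;
- zero elsewhere.

The bias is the constant term of $\Lambda G+Y-M$, which is the same for all inputs. The inputs do not depend on the labels.

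For fixed $d$ and $k$, we obtain $f=\Lambda G+\Psi_{ij}+O(1/M)$, uniformly over labels and masks and independently of $\Lambda$. Choose $M$ so that the error is below $1/4$. Then choose $\Lambda>1+\max|\Psi_{ij}|$, with the maximum taken over all inputs, labels and masks.

Now $f\ge0$ exactly when $G>0$, or when $G=0$ and $\Psi_{ij}>0$. By Lemma 1 and (7),
$$F-\theta=\mathbb P(G=0)\,\mu\,\big(\Sigma-y^\star+\sigma_{ij}\,\mathbb P(Y=u_i)\big).$$
By (5) and (6), this has sign $2\sigma_{ij}-1$. Its magnitude is at least $\mathbb P(G=0)\mu\gamma_0\ge e^{-C_1k}$ and at most $\rho^k\le\eta$, provided $C_1$ is large.

The number of inputs is
$$Jk\left\lfloor\frac{d-\nu'}{J+T}\right\rfloor\ge \frac{k(d-C_1)}{1+\epsilon}.$$
Taking the largest admissible $k$ gives $\liminf d_\Pi/d^2\ge(1+\epsilon)^{-2}$ for every $\epsilon$. Theorem 1 gives $d_\Pi\le d^2+O(d\log d)$. ∎

### A.3 Proof of Theorem 3

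We place a *detector* and a *calibrator* on disjoint units. Unspecified weights, biases and inputs are zero. The *output* of a unit means its value after masking. A *wire* consists of one unit in each layer $0,\dots,L$, joined by weights equal to one. It passes a nonnegative value forward unless one of its units is dropped.

*Step 1: constants.* Put
$$s_\ell=\lfloor d_\ell/8\rfloor,\qquad s=\sum_\ell s_\ell,\qquad\lambda=p^{L+1},\qquad\chi=\lambda\theta(1-\theta)/4.$$
Let $\nu$ be the least integer with $p^\nu\le\min\{\chi,\eta\}/2$, and put
$$\gamma=\tfrac18a^{\nu+8(L+1)+2k+3}.$$
Both $\nu$ and $\log(1/\chi)$ are $O(L+1)$, and $s\ge d_b/16$. Taking $c_2$ small and then $C_2$ large ensures
$$\rho^{s_L}\le\chi,\qquad\rho^s\le\gamma,\qquad k\le s,\qquad6s_\ell+9+\nu\le d_\ell,\qquad\gamma\ge e^{-C_2(k+L)}. \tag{8}$$

*Step 2: the detector.* It has the following units:

- eight wires, namely a scale wire, an offset wire, two pairs of address wires, and a plus and a minus sum wire;
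- $s_\ell$ *sources* in each layer $\ell<L$;
- $s_\ell$ *target pairs* in each layer $\ell\ge1$;
- *digit pairs* $1,\dots,k$, with at most $s_\ell$ in layer $\ell$;
- $\nu$ *switch* inputs, each equal to one.

Every target pair and digit pair consists of a plus unit and a minus unit. Assign distinct unit vectors $\psi\in(0,1)^2$ to the sources and target pairs.

Each source $\alpha$ and target pair $\beta$ in the next layer together store $k$ labels $\sigma_1,\dots,\sigma_k$ through the number
$$u_{\alpha\beta}=\sum_{i=1}^k(1-\sigma_i)4^{-i}+4^{-k-1}.$$
There will be one input for each triple $(\alpha,\beta,j)$ with $j\le k$. Since $q\le4\sum_{\ell=1}^Ld_{\ell-1}d_\ell$, the number of inputs is $k\sum_{\ell=1}^Ls_{\ell-1}s_\ell\ge qk/1024$.

Put $\Lambda=4^{k+1}$. For the input $(\alpha,\beta,j)$, let $t=\Lambda^j$. Feed $t$ to the scale wire, $\frac234^{-j}t$ to the offset wire, and $\psi_\alpha,\psi_\beta$ to the two address pairs. In layer 0, source $\alpha'$ receives $t\,\mathbf 1[\alpha'=\alpha]$, and both units of digit pair $i$ receive $[t-\Lambda^i]^+$.

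For a later layer, let $t'$, $\psi'$, $\psi''$ and $o_{\alpha'}$ be the preceding layer's outputs on the scale wire, the two address pairs and the sources. The activations are
$$\begin{aligned}
\text{source }\alpha':&\quad[\,t'+M(\langle\psi_{\alpha'},\psi'\rangle-1)\,]^+,\\
\text{both units of target }\beta':&\quad\Big[\sum_{\alpha'}u_{\alpha'\beta'}\,o_{\alpha'}+M(\langle\psi_{\beta'},\psi''\rangle-1)\Big]^+,\\
\text{both units of digit }i:&\quad[\,t'-\Lambda^i\,]^+.
\end{aligned}$$
An inner product here equals one only when the correct address arrives intact, and is otherwise smaller. For large $M$, the only source and target pair that can be active are thus $\alpha$ and $\beta$. Their activations lie in $\{0,t\}$ and $\{0,tu_{\alpha\beta}\}$, respectively.

Each hidden unit of the plus sum wire adds three contributions from the preceding layer: its predecessor's output, the plus target outputs, and the plus digit outputs weighted by $4^{-i}$. The same sum formed from layer $L$ defines $Z_+$. Define $Z_-$ likewise and put $Z=Z_+-Z_-$. Let $V\in\{0,\frac234^{-j}t\}$ be the last output of the offset wire.

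Finally, add $-M$ times the number of dropped switches to every detector preactivation in layer 1. For large $M$, a dropped switch makes all those units zero. Later detector units read only detector units and have nonpositive biases, so they vanish too. Hence
$$\mathbb P(Z=V=0)\ge1-p^\nu. \tag{9}$$

*Step 3: the signal.* Write $u=u_{\alpha\beta}$. For every mask,
$$Z/t=\epsilon_0u+\sum_{1\le i<j}\epsilon_i4^{-i}(1-\Lambda^{i-j}),\qquad\epsilon_i\in\{-1,0,1\}.$$
The $\epsilon_i$ depend on the input and mask, but not on the labels. Let $E=\{\epsilon_0\ne0\}$. Outside $E$, the value $Z+V$ does not depend on the labels.

We have
$$4^ju\in4\mathbb Z+(1-\sigma_j)+[4^{j-k-1},\tfrac13),\qquad\sum_{1\le i<j}4^{j-i}\Lambda^{i-j}<\frac{4^{j-k-1}}3\le\frac1{12}.$$
On $E$, it follows that
$$\epsilon_0\,4^jZ/t\in4\mathbb Z+(1-\sigma_j)+(0,\tfrac5{12}). \tag{10}$$
In particular, $|Z|\ne V$ on $E$.

Exchanging the masks of all plus and minus units preserves the mask law, $E$ and $V$, and negates $Z$. Therefore
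$$\mathbb P(E,\ Z+V>0)=\tfrac12\mathbb P(E)+\zeta,\qquad\zeta:=\tfrac12\mathbb P(E,\ |Z|<V).$$

If $\sigma_j=0$, then (10) gives $\zeta=0$.

If $\sigma_j=1$, consider the following event. All switches and wires are retained, as are source $\alpha$ and the plus unit of $\beta$. The minus unit of $\beta$ is dropped. For each $i<j$, the plus digit unit is dropped, and the minus digit unit is retained exactly when $\sigma_i=0$. On this event the multiple of four in (10) vanishes, so $|Z|<V$. The event has probability at least $8\gamma$. Hence $4\gamma\le\zeta\le p^\nu$.

We conclude that
$$\mathbb P(Z+V>0)=A_x+\zeta,\qquad\mathbb P(Z+V=0)=\mu_x,$$
where $A_x$ and $\mu_x$ depend on the triple $(\alpha,\beta,j)$ but not on the labels. By (9), $0\le A_x\le1-\mu_x\le p^\nu$.

*Step 4: the calibrator.* Place $s_\ell$ units of constant activation one in each layer $\ell$. Give them the distinct weights $1,2,\dots,2^{s-1}$, with the largest $s_L$ weights in layer $L$. A ninth wire starts from an integer input $y\ge0$ and accumulates their weighted outputs, as the sum wires do. Call the total $Q(y)$. By (8), every layer has room for both the detector and the calibrator.

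For a multiple $y_0$ of $2^{s-s_L}$, put $v(y)=\mathbb P(Q(y)\ge y_0)$. At $y=0$, this event depends only on the $s_L$ constant units in layer $L$. Their weighted sum has atoms of mass at most $\rho^{s_L}\le\chi$. We can therefore fix $y_0$ so that $v(0)\in[\theta-2\chi,\theta-\chi]$.

The input $y$ matters only if the whole ninth wire is retained. This has probability $\lambda$, and in that case the outputs of all $s$ constant units reach the total. Hence
$$0\le v(y+1)-v(y)\le\rho^s\le\gamma,\qquad \lim_{y\to\infty}v(y)=v(0)+\lambda(1-v(0))\ge\theta+2\chi.$$

The function $F_0(y)=A_x+\mu_xv(y)$ differs from $v(y)$ by at most $p^\nu\le\chi/2$. It starts below $\theta-2\gamma$, eventually exceeds $\theta$, and rises in steps of at most $\gamma$. For each triple $(\alpha,\beta,j)$, choose $y$ with
$$F_0(y)\in[\theta-2\gamma,\theta-\gamma].$$
This choice does not depend on the labels, and it completes the definition of the input.

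*Step 5: the output.* Set $f=Z+V+\lambda'(Q-y_0)$. Choose $\lambda'>0$ so small that, on our finitely many inputs, labelings and masks, the last term affects the sign only when $Z+V=0$. The two subnetworks have independent masks, so $F=F_0(y)+\zeta$.

This value lies in $[\theta-2\gamma,\theta-\gamma]$ if $\sigma_j=0$, and in $[\theta+2\gamma,\theta+p^\nu]$ if $\sigma_j=1$. The inputs are therefore $\gamma$-shattered.

Taking $k=\lfloor c_2d_b\rfloor$ gives $d_\Pi=\Omega(qd_b)$. For the converse, note that $L+1=O(\sqrt{d_b})$ and $q=O(d_b^2)$. Theorem 1 then gives $d_\Pi\le q\,(d_b+O(\sqrt{d_b}\log d_b))$. ∎

### A.4 Proof of Theorem 4

*Upper bounds.* If $L\ge1$, the hypotheses give $\log q=O(k_S)$. By Theorem 1, the cost class therefore has pseudo-dimension $D=O(qk_S)$ for every fixed $L\ge0$.

A class with pseudo-dimension $D$ and range of length $C$ has expected uniform deviation $O(C\sqrt{D/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to the samples augmented by their masks, together with the trivial bound $C$. This proves the upper bound in (1). Minimizing $\hat R_S$ loses at most twice this deviation, which proves the upper bound in (2).

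*A common construction.* Apply Theorem 2 with $\epsilon=1/2$, or Theorem 3, taking $k=\lfloor c'k_S\rfloor$ for a small constant $c'>0$. We obtain $N=\Omega(qk_S)$ inputs that are $\gamma$-shattered with $\gamma\ge2^{-k_S/4}$. Let $\omega_\sigma$ be the parameters given by Observation 1.

Under $\omega_\sigma$, let $\hat F_i$ be the fraction of passes at $x_i$ that land in $I_{h+1}$. Hoeffding's inequality gives
$$\mathbb P\big((2\sigma_i-1)(\hat F_i-\theta)\le0\big)\le\delta_1:=e^{-2\sqrt S},\qquad\mathbb P(|\hat F_i-\theta|>2\eta)\le\delta_2:=2e^{-2\eta^2S}.$$
Both probabilities are zero when $S=\infty$. In what follows, $X$ is uniform on the $N$ inputs.

*Lower bound in (1).* Let $\xi=\xi^h$ surely. The cost lines of $z^0$ and $z^1$ meet at $\theta$, so $c(z^1;\xi^h)-c(z^0;\xi^h)=\kappa\theta$. For large $S$, the mean cost at $x_i$ under $\omega_\sigma$ is within $C(\delta_1+\delta_2)\le\kappa\theta/4$ of $c(z^{\sigma_i};\xi^h)$.

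Let $\hat p_i$ be the sample frequency of $x_i$, and choose $\sigma_i=\mathbf 1[\hat p_i<1/N]$. Conditional on the sampled inputs, the expectation of $R_S(\omega_\sigma)-\hat R_S(\omega_\sigma)$ is at least
$$\frac{\kappa\theta}4\sum_i|\hat p_i-1/N|.$$
The standard estimate $\mathbb E|\mathrm{Bin}(n,1/N)-n/N|=\Omega(\min\{n/N,\sqrt{n/N}\})$, valid for $N\ge2$, completes this part.

*Lower bound in (2).* We use Assouad's argument. Put $\Delta=\frac\eta4\min\{1,\sqrt{N/n}\}$. Under $\mathbb P_\sigma$, let the RUL at $x_i$ be $\xi^{h+1}$ with probability $\theta+(2\sigma_i-1)\Delta$, and $\xi^h$ otherwise.

The regret of a decision at level $u$ is its expected cost minus $\varphi(u)$. Since expected cost is affine in $u$, the regrets of any decision at $\theta\pm\Delta$ sum to at least
$$2\varphi(\theta)-\varphi(\theta+\Delta)-\varphi(\theta-\Delta)=\kappa\Delta. \tag{11}$$
Equality holds for decisions that are optimal at $\theta$.

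If $\sigma$ and $\sigma'$ differ only in coordinate $i$, the Kullback–Leibler divergence between their sample laws is at most $8n\Delta^2/(N\eta)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By (11), any learner's expected regrets at $x_i$ under these two laws sum to at least $\kappa\Delta/2$. Averaging over $i$ and $\sigma$ shows that, for some $\sigma$, its expected risk exceeds the Bayes risk by at least $\kappa\Delta/4$.

Now consider the $S$-pass policy with parameter $\omega_\sigma$. When $|\hat F_i-\theta|\le2\eta$, its decision is optimal at $\theta$ and so has regret at most $\kappa\Delta$. If $\hat F_i$ is also strictly on the correct side of $\theta$, its regret is zero. Its risk therefore exceeds the Bayes risk by at most $\kappa\Delta\delta_1+C\delta_2$.

For $\delta_1\le1/8$, subtracting the two bounds leaves at least $\kappa\Delta/8-C\delta_2$. ∎

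### A.5 Proof of Proposition 1

At $\xi=0$, replacing $z_d\ge1$ by $0$ changes the cost by $c_pz_d-c_f\mathbb ET_r<0$. At $\xi=1$, replacing $z_d=0$ by $1$ changes it by $-c_p<0$. No decision is optimal for both values, so Assumption 1 holds with $h=1$.

For the lower bound, set all LSTM biases and all input-, forget- and output-gate weights to zero. With sensor readings $U_t$, the cell and hidden states satisfy
$$\mathsf c_t=\tfrac12\mathsf c_{t-1}+\tfrac12\tanh(\mathsf A\mathsf h_{t-1}+\mathsf BU_t),\qquad\mathsf h_t=\tfrac12\tanh\mathsf c_t.$$
The linearization at zero is
$$\mathsf c_t=(\tfrac12\mathsf I+\tfrac14\mathsf A)\mathsf c_{t-1}+\tfrac12\mathsf BU_t.$$
Choose $\mathsf A$ so that $\frac12\mathsf I+\frac14\mathsf A$ shifts coordinates forward by $n_s$. Let $\mathsf B$ copy readings into the first $\min\{n_s,d_0\}$ coordinates.

Since $Wn_s\ge d_0$, the derivative at zero of $(U_1,\dots,U_W)\mapsto\mathsf h_W$ is onto. The final hidden state therefore covers a neighborhood of the origin. Theorem 3 applies to the head, which has at least $d_0d_1$ parameters and $d_0+d_1$ masked units.

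For the upper bound, Anthony and Bartlett (1999, Theorem 8.14) show that a binary class with $q$ real parameters, computed with at most $T_1$ arithmetic operations, exponentials and comparisons, has VC dimension at most $T_1^2q(q+19\log_2(9q))$. Apply this to a single pass and use Theorem 1(b). ∎
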